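# LIKELIHOOD REWEIGHTING OF TIME-SERIES DIFFUSION MODELS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stress testing calls for samples that a trained model regards as unlikely. A principled target reweights the model's density $p$ by a function of $\log p$, as in $p^{1-\lambda}$. Score rescaling misses this target, and particle corrections come without polynomial bounds. We give a polynomial-time sampler for time series whose dependence between past and future has polynomial approximate rank. This class includes regime-switching processes with arbitrary transitions and nonlinear state-space models of fixed latent dimension. The sampler sees only the score at one noise level and needs no mixing or log-concavity assumption. One weighted pool of trajectories serves a broad class of nonincreasing weights, including all exponential tilts $p^{1-\lambda}$ with $\lambda$ bounded away from one, and any prescribed outlier strength can be met. For a fixed tilt and fixed scale in dimension $n$, score error $e^{-O(n\log n)}$ suffices, and we show that every method needs error $e^{-\Omega(n)}$. When no regime becomes rare along the tilting path, a variant works with learned likelihoods that have the required structure only up to a polynomial factor. Finally, relaxing monotonicity of the weight to stochastic dominance makes the problem NP-hard.

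## 1 INTRODUCTION

Risk analysis depends on scenarios that historical records seldom contain. If a diffusion model has already been fitted to those records, it is natural to ask that model for the scenarios. Mukherjee et al. (2026) made this request precise. They shift the law of the log-likelihood downward by a Wasserstein distance of at least $\rho$, keep the conditional law on each likelihood level, and call the result a *$\rho$-outlier measure*. Anonymous (2027) showed that the exponential tilts $p^{1-\lambda}$ are such measures, and generated time series by multiplying the score by a scalar.

The stochastic dominance and calibration theorems in that work describe the target. Convergence of the sampler to the target is left open, and it fails even for a point mass (Remark 1). The underlying question is whether *any* efficient procedure can turn a pretrained score into samples from a prescribed outlier measure. There are three obstacles. The target typically lives on a set of probability $e^{-\Omega(n)}$, which defeats importance sampling from $p$. A switching process can have exponentially many separated modes, which defeats local Markov chains. Lastly, a regime that is almost absent under $p$ can dominate after reweighting, so annealing from $p$ may never find it.

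We answer the question positively for a broad class of time series. The structural assumption is that the density, viewed as a matrix indexed by past and future, is close to having low rank. The algorithm is not given the factorization. It grows weighted trajectories one coordinate at a time and compares them on a few random continuations. Because the diffusion density is analytic, these comparisons remain valid for *every* continuation, including exponentially unlikely ones. Redundant trajectories can therefore be thinned before the reweighting is even chosen.

This gives a sampler with a total variation guarantee (Theorem 1), and calibration to any strength $\rho$ without a skewness assumption (Corollary 1). The required score accuracy is exponential, with an exponent that is optimal up to a logarithm (Theorem 3). When regimes stay visible along the tilting path, a variant needs no such accuracy (Theorem 2). The full class of $\rho$-outlier measures is intractable even for mixtures of products (Theorem 4), so a restriction such as monotonicity of the weight is needed.

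## 2 RELATED WORK

Scalar modifications of the score are widely used for temperature control (Xu et al., 2025; Li et al., 2026). They are inexact because tempering and noising do not commute (Du et al., 2023; Goyal & Yadav, 2026). Particle methods correct such biases as the population grows (Skreta et al., 2025; Subedi et al., 2026). Moitra et al. (2026) give polynomial-time score-based samplers for linear rewards and study quadratic ones. To our knowledge, no polynomial bound was known for likelihood reweighting on the class considered here. Annealing analyses for multimodal targets require the modes to retain mass along the path (Woodard et al., 2009; Schweizer, 2012). Theorem 1 has no such condition. Theorem 2 imposes one on the regimes at each time, which still allows exponentially many modes.

Several of our tools come from elsewhere. Propagating reusable samples layer by layer underlies approximate counting for explicitly given automata and grammars (Arenas et al., 2021; Meel & de Colnet, 2026). Random substitutions expose low-rank structure in exact learning (Klivans & Shpilka, 2006). Barycentric spanners (Awerbuch & Kleinberg, 2008) have been used to learn low-rank sequence models in total variation (Mahajan et al., 2023; Liu & Moitra, 2025), a guarantee that does not determine the tilted law. Repeatedly removing a spanner and subsampling the remainder follows Varadarajan & Xiao (2012) and Koutis (2014). Musco et al. (2022) give related bounds for monotone functions of linear forms. Our extrapolation step adapts the ray argument of Brudnyi & Ganzburg (1973).

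## 3 BACKGROUND

### 3.1 Score-Based Diffusion Models

At time $t$, the Ornstein–Uhlenbeck forward process has the law of $e^{-B_t}x_0+\sigma_t\xi$, where $B_t$ is the integrated noise schedule, $\sigma_t^2=1-e^{-2B_t}$, and $\xi$ is standard Gaussian. Data on a manifold have no density, so we define likelihoods at a stopping time $t_0>0$. After dividing by $\sigma_{t_0}$, the reference density is

$$p=\mu*\phi_n,\qquad l=\log p.$$

Here $\phi_n$ is the standard Gaussian density on $\mathbb R^n$, $n\ge2$, and $\mu$ is supported in the centered ball of radius $R\ge1$. Bounds polynomial in $R$ are thus polynomial in $1/\sigma_{t_0}$. The convolution formula gives

$$-n-\tfrac12(|x|+R)^2\le l(x)\le-\tfrac12(|x|-R)_+^2,\qquad |\nabla l(x)+x|\le R. \tag{1}$$

Our algorithms use unit-cost real arithmetic, including exponentials, logarithms and uniform random numbers.

### 3.2 Dependence Across Time

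We list the coordinates of a window in temporal order. A *cut* at $1\le i<n$ splits them into a prefix $x\in\mathbb R^i$ and a suffix $y\in\mathbb R^{n-i}$.

**Definition 1 (Cut rank)** *The density $p$ has $\delta$-cut rank at most $m$ if, for every cut, there are Borel maps $a,b$ into $\mathbb R^m$ with*

$$|p(x,y)-\langle a(x),b(y)\rangle|\le\delta\quad\text{for all }x,y.$$

The factors may have either sign, and factorizations at different cuts may be unrelated.

**Proposition 1 (Latent-state processes)** *Let $X\sim\mu$. Suppose that, at each cut, the past and future of $X$ are conditionally independent given $(S,F+\xi)$. Here $S$ takes $q$ values, $F\in\mathbb R^d$ satisfies $|F|\le b_0$, and $\xi\sim\mathcal N(0,I_d)$ is independent of $(X_{\le i},S,F)$. Then, for $0<\delta<1$, the $\delta$-cut rank is at most*

$$q\,\big(2+e^2b_0^2+2\log(1/\delta)\big)^d .$$

The proof is in Appendix A.1. The case $d=0$ covers hidden Markov models with $q$ regimes, arbitrary time-varying transitions, and any number of conditionally independent features. It also covers the empirical law of $q$ training windows. Fixed $d$ covers scalar series with a latent state $h_{i+1}=F_i(h_i,X_i)+\xi_i$, for arbitrary bounded measurable $F_i$ and arbitrary bounded emissions. Ranks add under mixtures.

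## 4 LIKELIHOOD REWEIGHTING IN POLYNOMIAL TIME

### 4.1 Problem Formulation and Admissible Weights

A weight $z:\mathbb R\to(0,\infty)$ defines the target

$$\nu_z(dx)=Z_z^{-1}z(l(x))\,p(x)\,dx,\qquad Z_z=\int z(l(x))\,p(x)\,dx.$$

Let $L$ and $\eta$ be the laws of $l$ under $p$ and $\nu_z$. Following Mukherjee et al. (2026), $\nu_z$ is a $\rho$-outlier measure if $\eta\le_{st}L$ and $W_1(L,\eta)\ge\rho$. The function $c=(\log z)'$ is the *likelihood controller*.

**Definition 2 (Admissible weights)** *For $H\ge1$ and $0\le\kappa\le H$, the class $\mathcal Z(H,\kappa)$ consists of the continuous, piecewise $C^1$ weights with*

$$-H\le c(u)\le\kappa\ \text{ for all }u,\qquad c(u)\ge-1+1/H\ \text{ for }u\le-H.$$

The last condition ensures integrability. Outlier generation corresponds to $\kappa=0$: the weight is then nonincreasing, which implies $\eta\le_{st}L$. Examples are the tilt $\nu_\lambda\propto p^{1-\lambda}$, with $H=1/(1-\lambda)$, and the soft threshold $z(u)=e^{-H(u-u_0)_+}$, with $u_0\ge-H$. Low-temperature targets $p^\beta$, $\beta>1$, have $\kappa=\beta-1$.

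**Remark 1** *Let the data be a point mass at zero, and put $a_t=e^{-B_t}$. The sampler of Anonymous (2027) is then the linear equation $\dot x=B_t'(a_t^2-\lambda a_t)x/\sigma_t^2$. Started from the Gaussian limit, it has variance $\sigma_t^2\big((1+a_t)/(1-a_t)\big)^\lambda$. The tilt has variance $\sigma_t^2/(1-\lambda)$. For $0<\lambda<1$, their total variation distance tends to one as $t\downarrow0$.*

### 4.2 Sampling and Calibration

**Assumption 1** *The density $p$ has $\delta$-cut rank at most $m$, and we can evaluate a Borel map $\hat s$ with $\mathbb E_p|\hat s-\nabla l|^2\le\delta^2$.*

**Theorem 1 (Likelihood reweighting from scores)** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and $P=nmRH/\varepsilon$, and suppose Assumption 1 holds with*

$$\delta\le P^{-C(R^2+Hn)}.$$

*Given $n,m,R,H,\kappa,\varepsilon$, a randomized algorithm builds a weighted pool of trajectories with $P^{O(1+\kappa)}$ operations and evaluations of $\hat s$. For each $z\in\mathcal Z(H,\kappa)$, reweighting this pool gives, with no further score evaluations:*

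1. *a sample whose law, averaged over the pool, is within total variation $\varepsilon$ of $\nu_z$;*
2. *an estimate of $Z_z$ with relative error at most $\varepsilon$, with probability at least $1-\varepsilon$.*

Section 5 gives the algorithm, and Appendix A.5 completes the proof. The cost is polynomial in the size of the negative part of the controller. Only the positive part enters the exponent. The score error is measured under the original density $p$, as in score matching.

**Corollary 1 (Prescribed strength and tail probabilities)** *Let $\rho>0$ and $u\le0$. Suppose Assumption 1 holds with $\log(1/\delta)$ at least a suitable polynomial in $n,\log m,R,\rho,|u|,1/\varepsilon$. In time polynomial in $n,m,R,\rho,|u|,1/\varepsilon$, and with probability at least $1-\varepsilon$, one can do each of the following:*

1. *find $\lambda$ whose tilt has $\rho\le W_1(L,\eta)\le\rho+\varepsilon$, and then sample that tilt within total variation $\varepsilon$;*
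2. *compute $\hat F$ with $(1-\varepsilon)F_L(u)\le\hat F\le(1+\varepsilon)F_L(u+\varepsilon)$, where $F_L$ is the distribution function of $L$.*

The proof is in Appendix A.6. In particular, $\rho$ may grow linearly with $n$, and $F_L(u)$ may be exponentially small.

## 5 REALIZING THE REWEIGHTED MEASURE

### 5.1 Reduction to a Monotone Envelope

For a large absolute constant $C_1$, set

$$\zeta=\frac{\varepsilon^2}{C_1H},\quad r=2R+2\sqrt{Hn}+\sqrt{8H\log(1/\zeta)}+1,\quad \Lambda=8rH,\quad h=\frac{\zeta}{\Lambda\sqrt n}.$$

Let $G_i=\{x\in h\mathbb Z^i:|x|\le r\}$. For $z\in\mathcal Z(H,\kappa)$, define

$$f(t)=t\,z(\log t),\qquad \bar f(t)=\sup_{0<s\le t}f(s),\qquad Z_G=\sum_{x\in G_n}f(p(x)).$$

The envelope $\bar f$ is nondecreasing, and $c\le\kappa$ gives

$$\bar f(at)\le a^{1+\kappa}\bar f(t)\qquad(a\ge1). \tag{2}$$

For a steep threshold, $\bar f$ can exceed $f$ by an exponential factor. Gaussian smoothing nevertheless keeps their integrals comparable, because a line leaving a high-likelihood region must spend some length near every lower level.

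**Lemma 1 (Discretization and envelope)** *We have $h^nZ_G=(1+O(\zeta))Z_z$. Drawing $x\in G_n$ proportionally to $f(p(x))$ and adding uniform noise on $[-h/2,h/2]^n$ gives a law within $O(\zeta)$ of $\nu_z$. Moreover,*

$$\sum_{x\in h\mathbb Z^n,\ |x|\le2r}\bar f(p(x))\le40r\Lambda\,Z_G. \tag{3}$$

The proof is in Appendix A.2.

### 5.2 Comparing Prefixes Through the Score

For a large absolute constant $C_2$, set

$$M=\lceil C_2(m+\log(n/\zeta))\rceil,\quad D=\lceil15r^2+\log(12M)\rceil,\quad \alpha=\frac{(11n)^{-D}e^{-7r^2}}{48M}.$$

At each cut $i$, draw a set $Y_i$ of $M$ independent uniform points from the radius-$r$ ball in $\mathbb R^{n-i}$. Let $W=G_n\cup\bigcup_{i<n}(G_i\times Y_i)$. Independently, draw $o$ uniformly from $[-1/2,1/2]^n$.

**Lemma 2 (Likelihoods from scores)** *Under the hypotheses of Theorem 1, there is a function $\hat l$, determined by $o$ and $\hat s$ and evaluable in time $P^{O(1)}$, such that with probability at least $1-\zeta$,*

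$$|\hat l(w)-l(w)+l(o)|\le\alpha\quad\text{for every }w\in W.$$

Give each prefix the feature vector $v(x)=(e^{\hat l(x,y)})_{y\in Y_i}$. Every finite set of vectors in $\mathbb R^M$ has a subset of at most $M$ elements that represents all of them with coefficients in $[-2,2]$, and such a subset can be found in polynomial time (Awerbuch & Kleinberg, 2008). For $S\subset G_i$, let $\operatorname{Select}(S)$ be the prefixes corresponding to such a subset of $v(S)$.

**Lemma 3 (Domination for all continuations)** *With probability at least $1-2\zeta$, the conclusion of Lemma 2 holds and, for every cut $i$, every $S\subset G_i$, every $x\in S$ and every $|y|\le r$,*

$$p(x,y)\le4M\max_{x'\in\operatorname{Select}(S)}p(x',y). \tag{4}$$

The proofs are in Appendices A.3 and A.4.

### 5.3 The Pool of Trajectories

Set

$$J=\big\lceil\log_2\big(n(2r/h+1)^n/\zeta\big)\big\rceil,\qquad k=\big\lceil(4M)^{1+\kappa}\big(40r\Lambda n(J+1)/\zeta\big)^2\big\rceil.$$

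Start from the empty prefix with weight one. For $i=1,\dots,n$, do the following.

1. **Extend.** Replace each prefix by all its extensions in $G_i$, keeping its weight.
2. **Thin.** If $i<n$, then for $j=0,\dots,J$ in order:
   - Take the prefixes of weight $2^j$. Apply Select $k$ times, each time to those not yet selected, and leave the selected prefixes unchanged.
   - For each remaining prefix of that weight, toss an independent fair coin, and either delete it or double its weight.

Abort with an arbitrary output if a weight reaches $2^{J+1}$. Otherwise, at most $(J+1)kM$ prefixes survive each thinning stage, so the cost is $P^{O(1+\kappa)}$.

Write $w(x)$ for the final weight, with $w(x)=0$ outside the pool. Normalize the likelihood by

$$\tilde l=\hat l-\log\Big(h^n\sum_xw(x)e^{\hat l(x)}\Big).$$

The weight $z$ enters only now. Draw $x$ proportionally to $w(x)f(e^{\tilde l(x)})$ and add uniform noise on $[-h/2,h/2]^n$. Estimate $Z_z$ by $h^n\sum_xw(x)f(e^{\tilde l(x)})$.

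For the analysis, the *uninterrupted* process never aborts and simply carries prefixes of weight $2^{J+1}$ along.

**Lemma 4 (Accuracy of the pool)** *Fix $o$ and the sets $Y_i$ so that (4) holds. The probability of aborting is at most $\zeta$. In the uninterrupted process, $\mathbb Ew(x)=1$ for all $x\in G_n$, and for each $z\in\mathcal Z(H,\kappa)$,*

$$\mathbb E\Big|\sum_xw(x)f(p(x))-Z_G\Big|\le\zeta Z_G.$$

The proof is in Appendix A.5.

### 5.4 Learned Likelihoods and Persistent Regimes

High accuracy is what lets random suffixes detect very rare regimes. If no regime is very rare, test suffixes can instead be taken from samples of a nearby tilt. The next result applies directly to a learned likelihood $\hat p$ on a grid $\Sigma^n$, and its target is the tilt of $\hat p$ itself.

**Theorem 2 (Reweighting a learned likelihood)** *Let $\hat p:\Sigma^n\to(0,\infty)$ be evaluable, with $\max\log\hat p-\min\log\hat p\le B$ and $B\ge1$. Let $\hat\nu_\lambda\propto\hat p^{1-\lambda}$ and $0\le\lambda_*\le1$. Suppose that, for every $\lambda\in[0,\lambda_*]$ and every cut, there is an unknown mixture of product probability measures such that*

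$$K^{-1}\hat\nu_\lambda\le\sum_j\pi_j\,a_j\otimes b_j\le K\hat\nu_\lambda,\qquad \min_j\pi_j\ge\theta.$$

*Given a sampler for $\hat\nu_0$ with total variation error at most $\theta/(12K)$, one can sample $\hat\nu_{\lambda_*}$ within error $\varepsilon$ in expected time polynomial in $n,|\Sigma|,B,K,1/\theta,1/\varepsilon$.*

The proof is in Appendix A.7. For a hidden Markov model with $q$ regimes, the two-sided comparison holds with $K=q$, since $(\sum_jt_j)^\beta\le\sum_jt_j^\beta\le q(\sum_jt_j)^\beta$ for $0<\beta\le1$. A log-likelihood error bounded by $\Delta$ multiplies $K$ by at most $e^{2\Delta}$. Thus misspecification of order $\log n$ is allowed, and the substantive assumption is the bound on the $\pi_j$.

## 6 LIMITS OF EFFICIENT OUTLIER GENERATION

For a fixed tilt, $R=O(\sqrt n)$, and polynomial $m$ and $1/\varepsilon$, Theorem 1 asks for $\log(1/\delta)=O(n\log n)$. This cannot be reduced to $o(n)$, even with unlimited computation and access to all higher noise levels.

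**Theorem 3 (Necessary score accuracy)** *For each $\lambda\in(0,1)$, there are a constant $A$ and measures $\mu_0,\mu_1$ on $[-A,A]^n$ with the following properties. Both smoothed densities have $0$-cut rank at most two. A single oracle has mean squared score error at most $nA^2e^{-n}$ for both measures, at every noise variance $\sigma^2\ge1$. Their tilts are at total variation distance $1-o(1)$.*

The proof is in Appendix A.8. The next result concerns the definition of an outlier measure itself.

**Theorem 4 (Stochastic dominance does not ensure tractability)** *Suppose the input is an explicit mixture of products $\mu$ and a weight $z\in\mathcal Z(H,H)$ with piecewise linear logarithm, with the promise that $\eta\le_{st}L$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized Turing machine samples $\nu_z$ within total variation $1/10$ in time polynomial in the input length, $R$ and $H$. This holds even if only the signs of the coordinates are requested.*

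The proof is in Appendix A.9. Stochastic dominance lets mass move down from a high likelihood level onto the peaks of a lower component, and finding those peaks encodes satisfiability.

## 7 CONCLUSION

For time series of polynomial cut rank, an accurate score at one noise level suffices to sample monotone likelihood reweightings in polynomial time, at any prescribed outlier strength. The score accuracy is nearly optimal, and the result cannot extend to all $\rho$-outlier measures unless $\mathrm{NP}=\mathrm{RP}$. The results are theoretical: the polynomial exponents are large, and present training methods do not deliver the accuracy of Theorem 1. Theorem 2 removes that requirement when regimes persist. Series with many strongly coupled features can have exponential cut rank, and finding structure that makes them tractable remains open.

## A PROOFS

### A.1 Latent-State Processes

**Proof of Proposition 1:** Fix a cut and put

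$$g_y(s,v)=\mathbb E[\phi_{n-i}(y-X_{>i})\mid S=s,\ F+\xi=v]\in[0,1].$$

Conditional independence and integration over $\xi$ give

$$p(x,y)=\mathbb E\Big[\phi_i(x-X_{\le i})\int g_y(S,v)\,e^{F\cdot v-|F|^2/2}\phi_d(v)\,dv\Big].$$

Expand $e^{F\cdot v-|F|^2/2}=\sum_\gamma F^\gamma\mathrm{He}_\gamma(v)/\gamma!$ and truncate at total degree $D_0=\lceil e^2b_0^2+2\log(1/\delta)\rceil$. By orthogonality, the squared $L^2(\phi_d)$ norm of the remainder is

$$\sum_{j>D_0}\frac{|F|^{2j}}{j!}\le\sum_{j>D_0}e^{-j}\le\delta^2.$$

Since $g_y,\phi_i\le1$, truncation changes $p$ by at most $\delta$. Each remaining pair $(s,\gamma)$ contributes a function of $x$ times a function of $y$, and there are at most $q(D_0+1)^d$ pairs. ∎

### A.2 Discretization and Envelope

**Proof of Lemma 1:** *Tails.* Put $r_1=2R+2\sqrt{Hn}$ and fix a unit vector $\omega$. For $s\ge r_1$, (1) gives $l(s\omega)\le-H$ and $\partial_sl(s\omega)\le-s/2$. Hence the radial density $s^{n-1}f(p(s\omega))$ has logarithmic derivative at most

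$$\frac ns-\frac s{2H}\le-\frac s{4H}.$$

Increasing $s$ by $t$ therefore multiplies it by at most $e^{-t^2/(8H)}$. It follows that $Z_z<\infty$ and

$$\nu_z(|x|>r_1+t)\le e^{-t^2/(8H)}. \tag{5}$$

In particular, $\nu_z(|x|>r-1)\le\zeta$.

*Grid.* By (1), (2) and $|1+c|\le2H$, both $\log f(p)$ and $\log\bar f(p)$ are $\Lambda$-Lipschitz on the ball of radius $3r$. On each grid cell centered within radius $2r$, the functions $f(p)$ and $\bar f(p)$ are thus within a factor $e^\zeta$ of their central values. The cells of $G_n$ cover the ball of radius $r-1$. This proves the first two claims.

*Envelope.* Fix a line $\ell$ parallel to the first axis. Since $f$ increases on $(0,e^{-H}]$, we have $\bar f(p)=f(p)$ wherever $p\le e^{-H}$. The rest of $\ell$ lies within radius $r_1$ and has length at most $2r$.

For $x$ in this remaining part, $\bar f(p(x))=f(t)$ for some $t\in[e^{-H},p(x)]$. Since $p$ is continuous and tends to zero along $\ell$, some $x'\in\ell$ has $p(x')=t$, and necessarily $|x'|\le r_1$. On a segment of length $1/\Lambda$ starting at $x'$, we have $f(p)\ge f(t)/e$. Thus

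$$\bar f(p(x))\le e\Lambda\int_\ell f(p).$$

Integrating along $\ell$ and then over parallel lines gives

$$\int\bar f(p)\le(1+2er\Lambda)Z_z\le6r\Lambda Z_z.$$

The cell comparison and $h^nZ_G\ge Z_z/2$ now give (3). ∎

### A.3 Likelihoods from Scores

By (1),

$$p\ge e^{-6r^2}\quad\text{on the ball of radius }2r. \tag{6}$$

**Proof of Lemma 2:** Condition on the sets $Y_i$. For $w\in W$, let $v=w-o$ and $\psi(t)=v\cdot\nabla l(o+tv)$. Then $|v|\le3r$ and $l(w)-l(o)=\int_0^1\psi$. With $\mu_o(da)=e^{o\cdot a-|a|^2/2}\mu(da)$,

$$\psi(t)=-v\cdot(o+tv)+\frac{\int(v\cdot a)e^{t\,v\cdot a}\mu_o(da)}{\int e^{t\,v\cdot a}\mu_o(da)}.$$

We have $|v\cdot a|\le3r^2$. For $|\operatorname{Im}t|\le1/(3r^2)$, the real part of the denominator is at least $\cos(1)\int|e^{t\,v\cdot a}|\,d\mu_o$. So $\psi$ is holomorphic and bounded by $27r^2$ within distance $1/(3r^2)$ of $[0,1]$. Cauchy's estimate gives

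$$|\psi^{(N)}|/N!\le27r^2(3r^2)^N\quad\text{on }[0,1].$$

Divide $[0,1]$ into $Q=\lceil9r^2\rceil$ equal intervals, and let $N=\lceil\log(54r^2/\alpha)\rceil$. On each interval, interpolate at the relative positions $0,1/N,\dots,(N-1)/N$. The interpolation error is at most $27r^23^{-N}\le\alpha/2$. The absolute values of the Lagrange polynomials sum to at most

$$\sum_{j=0}^{N-1}\frac{N^{N-1}}{j!(N-1-j)!}\le(2e)^N.$$

Define $\hat l(w)$ by integrating these interpolants with $\hat s$ in place of $\nabla l$. Its error is at most $\alpha$ if the score error at every node is at most $\tau=\alpha/(6r(2e)^N)$.

Every node has $1-t\ge1/(NQ)$. For fixed $w$ and $t$, the query $(1-t)o+tw$ thus has density at most $(NQ)^n$, and it lies within radius $2r$. By (6), Markov's inequality and a union bound, the probability that some node of some $w\in W$ has error above $\tau$ is at most

$$|W|(NQ)^{n+1}e^{6r^2}\delta^2/\tau^2. \tag{7}$$

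Here $|W|\le nM(2r/h+1)^n$. Each of $r^2$, $\log(1/\alpha)$, $N$, $\log|W|$, $n\log(NQ)$ and $\log(1/\zeta)$ is $O((R^2+Hn)\log P)$. For a large enough $C$ in Theorem 1, (7) is at most $\zeta$, and also $\delta\le\alpha$. ∎

### A.4 Domination for All Continuations

We use the $\varepsilon$-net theorem (Blumer et al., 1989) in the following form. Under any distribution on $\mathbb R^m$, a sample of size $O(m+\log(1/\gamma))$ meets every halfspace of probability greater than $1/4$, except with probability $\gamma$.

**Proof of Lemma 3:** Apply this theorem at each cut to the law of $b(y)$, with $\gamma=\zeta/n$. With probability at least $1-2\zeta$, its conclusion holds at all cuts, and so does that of Lemma 2. Work on this event.

Fix $x\in S$ and write $v(x)=\sum_jc_jv(x_j)$, where $x_j\in\operatorname{Select}(S)$ and $|c_j|\le2$. Define

$$g(y)=p(x,y)-\sum_jc_jp(x_j,y).$$

The coefficients in this expression have total absolute value at most $3M$.

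*From the tests to half the ball.* On $W$ we have $|e^{\hat l+l(o)}-p|\le2\alpha$, so $|g|\le6M\alpha$ on $Y_i$. By Definition 1, $g$ is uniformly within $3M\alpha$ of a function $\langle a_*,b(y)\rangle$. That function is at most $9M\alpha$ in absolute value on $Y_i$. Apply the net property to the two halfspaces where it exceeds this bound. The closed set

$$E=\{y:|y|\le r,\ |g(y)|\le12M\alpha\}$$

then has at least half the volume of the ball.

*From half the ball to a segment.* Fix $|y_0|\le r$ and put $d=n-i$. Let $\ell(\omega)$ be the length of the segment from $y_0$ to the boundary in direction $\omega$. Let $E_\omega=\{t\in[0,1]:y_0+t\ell(\omega)\omega\in E\}$. In polar coordinates, the ball has volume $d^{-1}\int\ell^d\,d\omega$, while $|E|\le\int\ell^d|E_\omega|\,d\omega$. Some direction therefore has $|E_\omega|\ge1/(2n)$.

Taking quantiles of this set gives $t_0<\dots<t_D$ in $E_\omega$ with $|t_j-t_{j'}|\ge|j-j'|/(2nD)$. The absolute values at zero of the associated Lagrange polynomials sum to at most

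$$\sum_{j=0}^D\frac{(2nD)^D}{j!(D-j)!}=\frac{(4nD)^D}{D!}\le(11n)^D.$$

*Interpolation.* Since $p$ is a Gaussian convolution,

$$\Gamma(y):=e^{|y|^2/2}g(y)=\int e^{y\cdot a}\,\tilde\mu(da)$$

for a signed measure $\tilde\mu$ of total variation at most $3M$, supported in $|a|\le R$. Along the chosen segment, the $(D+1)$st derivative of $\Gamma$ in $t$ is at most $3Me^{r^2}(2r^2)^{D+1}$ in absolute value. Lagrange interpolation with remainder yields

$$|g(y_0)|\le|\Gamma(y_0)|\le(11n)^De^{r^2/2}\,12M\alpha+3Me^{r^2}\frac{(2r^2)^{D+1}}{(D+1)!}.$$

Since $D\ge15r^2$, the last fraction is at most $e^{-D}$. By the choices of $\alpha$ and $D$, each term is at most $e^{-6r^2}/4$. By (6), $|g(y_0)|\le p(x,y_0)/2$. Rearranging gives $p(x,y_0)\le4\sum_jp(x_j,y_0)$, which implies (4). ∎

### A.5 Accuracy of the Pool

**Proof of Lemma 4:** Extension copies weights, and thinning preserves their conditional means. So $\mathbb Ew(x)=1$ for all $x\in G_i$ throughout stage $i$. By Markov's inequality for the total weight, the probability of aborting is at most $n|G_n|2^{-J-1}\le\zeta$.

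For $x\in G_i$, define

$$\varphi_i(x)=\sum_{y:\,(x,y)\in G_n}f(p(x,y)),\qquad \bar\varphi_i(x)=\sum_{y\in G_{n-i}}\bar f(p(x,y))\ge\varphi_i(x).$$

The quantity $\sum_xw(x)\varphi_i(x)$ starts at $Z_G$, is unchanged by extension, and ends at $\sum_xw(x)f(p(x))$.

Consider the thinning of the set $S$ of prefixes of weight $2^j$. Let $S_1,\dots,S_k$ be the disjoint selected sets and $S'$ the remainder. For $x\in S'$ and each $a\le k$, (2) and (4) give

$$\bar\varphi_i(x)\le(4M)^{1+\kappa}\sum_{x'\in S_a}\bar\varphi_i(x').$$

Averaging over $a$ gives

$$\bar\varphi_i(x)\le\frac{(4M)^{1+\kappa}}k\sum_{x'\in S}\bar\varphi_i(x').$$

The change in $\sum_xw(x)\varphi_i(x)$ has conditional mean zero and conditional variance

$$4^j\sum_{x\in S'}\varphi_i(x)^2\le\frac{(4M)^{1+\kappa}}k\Big(\sum_xw(x)\bar\varphi_i(x)\Big)^2.$$

Take square roots and then expectations. By (3), the expected absolute change is at most

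$$\sqrt{\frac{(4M)^{1+\kappa}}k}\sum_{x\in G_i}\bar\varphi_i(x)\le\frac{\zeta Z_G}{n(J+1)}.$$

There are at most $n(J+1)$ thinning operations, which proves the claim. ∎

We also need an elementary fact about resampling. Let $\pi$ be a probability vector, and let $w\ge0$ be random with $\mathbb Ew(x)=1$ for all $x$. Put $\mathcal M=\sum_xw(x)\pi(x)$ and $\hat\pi=w\pi/\mathcal M$, with $\hat\pi$ an arbitrary probability vector if $\mathcal M=0$. Since $\pi=\mathbb E[\mathcal M\hat\pi]$,

$$\|\mathbb E\hat\pi-\pi\|_1\le\mathbb E|1-\mathcal M|. \tag{8}$$

**Proof of Theorem 1:** The cost was bounded in Section 5.3. At an expense of $3\zeta$ in probability, we may assume the event of Lemma 3 and use the uninterrupted process.

First suppose that the last step uses $l$ in place of $\tilde l$. Lemmas 1 and 4, together with (8), show that the output is within $O(\zeta)$ of $\nu_z$. By Markov's inequality, the estimate of $Z_z$ has relative error $O(\zeta/\varepsilon)$ with probability at least $1-\varepsilon/10$.

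The constant weight $z\equiv1$ is admissible. Hence $h^n\sum_xw(x)p(x)=1+O(\zeta/\varepsilon)$ with probability at least $1-\varepsilon/10$. Since $\alpha\le\zeta$, this implies $|\tilde l-l|=O(\zeta/\varepsilon)$ on $G_n$.

The function $u\mapsto\log f(e^u)$ is $2H$-Lipschitz. Using $\tilde l$ therefore changes each resampling weight by a factor $\exp(\pm O(H\zeta/\varepsilon))=\exp(\pm O(\varepsilon/C_1))$. Both conclusions follow for large $C_1$. ∎

### A.6 Prescribed Strength and Tail Probabilities

**Proof of Corollary 1:** Let $\Psi(\lambda)=\log\int p^{1-\lambda}$. Then $\Psi'=\mathbb E_{\nu_\lambda}[-l]$ and $\Psi''=\operatorname{Var}_{\nu_\lambda}(l)$. By stochastic dominance, the strength of the tilt is $\rho(\lambda)=\Psi'(\lambda)-\Psi'(0)$.

By (1), $\Psi'(0)\le2n+2R^2$ and $|x|\le R+\sqrt{-2l(x)}$. Integration by parts gives

$$\frac n{1-\lambda}=\mathbb E_{\nu_\lambda}[-x\cdot\nabla l]\le\mathbb E_{\nu_\lambda}[|x|^2+R|x|]\le5R^2+8\Psi'(\lambda).$$

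For $H=16+(24R^2+8\rho+8)/n$, it follows that $\rho(1-1/H)\ge\rho+1$. On $[0,1-1/H]$, (1) and (5) bound $\Psi''$ by a polynomial $V\ge1$ in $n,R,H$.

Take a uniform grid on this interval with mesh $\Delta\in[\varepsilon/(40V),\varepsilon/(20V)]$. By Theorem 1 and a union bound, we can estimate $\Psi$ within $\varepsilon\Delta/40$ at all grid points. One-sided differences then estimate $\rho(\lambda)$ within $\varepsilon/5$. The first grid point whose estimate reaches $\rho+\varepsilon/2$ has strength in $[\rho,\rho+\varepsilon]$. A fresh run samples its tilt.

For the second claim, use $z(v)=e^{-H(v-u)_+}$ with a new value $H\ge\max(1,|u|)$. Then

$$F_L(u)\le Z_z\le F_L(u+\varepsilon)+e^{-H\varepsilon}.$$

By (1), $F_L(u)\ge\Pr(\mathcal N(0,1)\ge2R+\sqrt{2|u|})\ge e^{-O(R^2+|u|)}$. A polynomial $H$ therefore makes $e^{-H\varepsilon}\le\varepsilon F_L(u)/3$. Apply Theorem 1 with accuracy $\varepsilon/3$. ∎

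### A.7 Reweighting a Learned Likelihood

**Proof of Theorem 2:** Write $\nu=\hat\nu_\lambda$, and use $\nu(x)$ and $\nu(y)$ for its prefix and suffix marginals. Put $C_0=2K^3/\theta$. Say that a list $Y_i$ *covers* cut $i$ if

$$\nu(x)\le C_0\max_{y\in Y_i}\nu(x\mid y)\quad\text{for all }x.$$

*Covers give a sampler.* Suppose each cut has a cover of length $M$. Grow a weighted pool from the empty prefix, extending by all symbols. After the extension at stage $i<n$, compute

$$T(y)=\sum_xw(x)\nu(x,y),\qquad s(x)=\sum_{y\in Y_i}\frac{w(x)\nu(x,y)}{T(y)}.$$

The normalizing constant of $\nu$ cancels in $s$, and $\sum_xs(x)=M$ for a nonempty pool. Keep each $x$ independently with probability $\min(1,ks(x))$, and divide its weight by that probability. At most $kM$ prefixes survive in expectation, and $\mathbb Ew(x)=1$ throughout.

Let $\mathcal M=\sum_xw(x)\nu(x)$ and $U=\sum_{y\in Y_i}T(y)/\nu(y)$. Then $\mathbb E\mathcal M=1$ and $\mathbb EU=M$. The cover property gives $w(x)\nu(x)\le C_0Us(x)$. The change in $\mathcal M$ from thinning has conditional variance at most

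$$\sum_x\frac{(w(x)\nu(x))^2}{ks(x)}\le\frac{C_0U\mathcal M}k.$$

By Cauchy–Schwarz, its expected absolute value is at most $\sqrt{C_0M/k}$. By (8), resampling the final pool has error at most $n\sqrt{C_0M/k}$. Choose $k$ so that this is at most $\min(\varepsilon/2,\theta/(12K))$.

*A nearby sampler gives covers.* Let $\tilde\nu=\sum_j\pi_ja_j\otimes b_j$ be the mixture at a cut. Call $y$ *good for $j$* if $\pi_jb_j(y)\ge\theta\tilde\nu(y)/2$. The other suffixes carry $\pi_jb_j$-mass at most $\theta/2$. Hence the good suffixes have $\nu$-probability at least $\theta/(2K)$. For a good $y$,

$$\nu(x\mid y)\ge K^{-2}\tilde\nu(x\mid y)\ge\frac{\theta\,a_j(x)}{2K^2}.$$

Since $\nu(x)\le K\max_ja_j(x)$, any list containing a good suffix for each $j$ is a cover.

Move from $0$ to $\lambda_*$ in $\lceil B\rceil$ equal steps. Consecutive tilts have density ratio in $[1/e,e]$. A sampler for the previous tilt with error at most $\theta/(12K)$ thus produces a suffix good for $j$ with probability at least $\theta/(12K)$. There are at most $1/\theta$ components at each cut. Therefore

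$$M=O\big(K\theta^{-1}\log(nB/(\theta\varepsilon))\big)$$

independent samples give covers at all cuts, except with probability $\varepsilon/(2\lceil B\rceil)$.

Store these covers and run the first procedure independently $M$ times to supply the next step. Induction and a union bound complete the proof. ∎

### A.8 Necessary Score Accuracy

**Proof of Theorem 3:** Take

$$\mu_0=\delta_0,\qquad \mu_1=(1-e^{-n})\delta_0+e^{-n}\operatorname{Unif}[-A,A]^n.$$

The oracle $-x/\sigma^2$ is exact for $\mu_0$. For $\mu_1$, its error is $\mathbb E[X\mid X+\sigma\xi=x]/\sigma^2$. The mean square of this error is at most $\mathbb E|X|^2\le nA^2e^{-n}$.

Put $\beta=1-\lambda$. The first tilt is $\mathcal N(0,I/\beta)$. It gives probability $1-o(1)$ to the ball $\{|x|^2\le2n/\beta\}$, whose volume is at most $(4\pi e/\beta)^{n/2}$.

The smoothed uniform density $g$ on $\mathbb R^n$ is at most $(2A)^{-n}$, so $\int g^\beta\ge(2A)^{\lambda n}$. The second tilt therefore has normalizer at least $e^{-n}(2A)^{\lambda n}$. Its unnormalized density is at most one. So it gives the same ball probability at most

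$$(4\pi e/\beta)^{n/2}e^n(2A)^{-\lambda n},$$

which tends to zero for a large enough constant $A$. ∎

### A.9 Hardness Under Stochastic Dominance

**Proof of Theorem 4:** Take a 3-CNF formula with $N$ variables and $s$ clauses, each on three distinct variables. Let $A=C_3(sN)^2$ for a large absolute constant $C_3$.

Define $\mu'$ on $\{\pm A\}^N$ by choosing a uniform clause and then a uniform assignment satisfying it. This is a mixture of $7s$ products. The mass of an assignment is $\frac872^{-N}$ times the fraction of clauses that it satisfies. In dimension $n=2N$, set

$$\mu=\tfrac9{10}\delta_0+\tfrac1{10}\,\mu'\otimes\operatorname{Unif}[-A,A]^N,\qquad T=\tfrac1{10}\cdot\tfrac87\,(4A\sqrt{2\pi})^{-N}.$$

*Likelihood levels.* The set $\Omega=\{\phi_n>T/(10s)\}$ is a ball of radius $O(\sqrt{N\log A})$, with volume $(O(\log A))^N$. Every vertex of $\{\pm A\}^N$ other than $A\operatorname{sign}(x)$ is at distance at least $A$ from $x$. Together, these vertices contribute at most $T2^Ne^{-A^2/2}\le T/(10s)$ to $p(x,y)$. Outside $\Omega$, we therefore have $p\le1.2T$, and

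$$p(x,y)\le T(1-0.8/s)\quad\text{if }\operatorname{sign}(x)\text{ does not satisfy the formula}. \tag{9}$$

Suppose $a\in\{\pm1\}^N$ satisfies the formula. Put $\theta=1/(2\sqrt{sN})$ and

$$V=(Aa+[-\theta,\theta]^N)\times[-A/2,A/2]^N.$$

This box is disjoint from $\Omega$ and has volume $(A/\sqrt{sN})^N$. On it,

$$p\ge Te^{-1/(8s)}(1-2e^{-A^2/8})^N\ge T(1-1/(4s)).$$

*The weight.* Set

$$u_1=\log\big(T(1-\tfrac3{4s})\big),\quad u_2=\log\big(T(1-\tfrac1{2s})\big),\quad u_3=\log(2T),\quad u_4=u_3+1.$$

The preceding inequalities leave enough slack to round these numbers to rationals. Let $\chi$ be the trapezoid that vanishes outside $I=(u_1,u_4)$ and equals one on $[u_2,u_3]$. For an integer $b\ge0$, define

$$\log z_b(u)=b\chi(u)-(u-u_4)_+,\qquad J_b=\int_Iz_b\,dL.$$

A standard Gaussian in $\mathbb R^{2N}$ has squared norm at most $200N$ with probability at least $0.99$. For large $C_3$, all such points have $l>u_4+\log100$. Thus $F_L(u_4+\log100)\le0.11$. This gives $J_0\le0.11$ and $\int_{I^c}z_b\,dL\le0.12$.

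For a satisfiable formula, $J_b\ge e^bT|V|/2$. Also $J_{b+1}\le eJ_b$. The least $b$ with $J_b\ge1/4$ is therefore $O(N\log(sN))$, and it satisfies

$$Z_{z_b}\le e/4+0.12<1.$$

The weight is at least one up to $u_4$ and decreases afterward. Hence $z_b/Z_{z_b}-1$ changes sign once, from positive to negative, which proves $\eta\le_{st}L$. The controller vanishes below $u_1$ and has absolute value $O(sb+1)$. So $z_b\in\mathcal Z(H,H)$ for a polynomial $H$.

*Decoding.* For this $b$, we have $\nu_{z_b}(l\in I)\ge1/4$. Comparing densities with those on $V$ gives

$$\nu_{z_b}(\Omega\cap\{l\in I\})\le\frac{4e|\Omega|}{|V|}\,\nu_{z_b}(V)\le\frac1{20}.$$

By (9), the signs of the first $N$ coordinates satisfy the formula with probability at least $1/5$. A sampler with error $1/10$ succeeds with probability at least $1/10$.

Run the supposed sampler, with its polynomial time limit, for every $b$ up to the bound above, and check each resulting assignment. This never accepts an unsatisfiable formula, and it accepts a satisfiable one with constant probability. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
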